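# Continuum Swarm Tracking of Moving Demands: The Sharp Splitting Rate in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuum swarm that tracks a demand distribution, paying the squared Wasserstein distance to the demand plus $\alpha$ times its mean squared speed. Emerick and Bamieh showed that for a static demand the optimal swarm follows a single geodesic. We determine how much of this simplicity can be lost when the demand moves. For any demand in a bounded region of the plane, the number of optimal agent paths that can be told apart at a fixed resolution by time $t$ is $O(e^{t/\sqrt\alpha})$. This exponent is sharp. For every $\gamma<1$, two point targets in smooth periodic motion produce at least a constant times $e^{\gamma t/\sqrt\alpha}$ such paths, whenever the horizon is a whole number of periods and at least $3t$. We also show that for two nonperiodic targets in the plane, computing the optimal cost to high precision is #P-hard.

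## I. Introduction

Large robotic swarms are often modeled as densities, in the hope that the optimal motion of a density is simpler to describe than that of its members. For tracking problems, Emerick and Bamieh [1] confirmed this when the demand is static and the swarm is absolutely continuous. One optimal transport map gives each agent a destination, and all agents travel in straight lines on a common time schedule. They left moving demands open. The related work on this case follows two directions, one concerned with control laws and one with computation.

On the control side, the problem has been solved on the line, where it decouples into scalar linear-quadratic (LQ) problems [2]. In higher dimensions there are necessary conditions and a model-predictive scheme [3], as well as feedforward designs for related models [4]. These works do not say how complicated the optimal motion can be.

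On the computational side, multi-marginal transport problems with tree structure can be approximated on a grid [5]. Wasserstein barycenters of discrete measures can be computed exactly in polynomial time in fixed dimension [6], and are NP-hard when the dimension grows [7]. The closest precedent for our hardness result is [8], which shows that transport from a uniform cube to two points is #P-hard. That result also needs growing dimension.

In this paper we ask how many different routes an optimal swarm can be forced to take. The main contributions are:

- An upper bound on the exponential growth rate of this number, valid for all boundedly supported demands.
- Smooth periodic motions of two targets in the plane whose rates come arbitrarily close to this bound.
- A proof that high-precision evaluation of the optimal cost is #P-hard for two targets in the plane.

Several of the ideas are classical. The upper bound combines the exchange argument behind Mather's shortening lemma [9], [10, Ch. 8] with the usual entropy estimate for Lipschitz maps [11]. The example is a Smale horseshoe [11]. Action minimizers are known to carry arbitrary dynamics when the Lagrangian can be chosen freely [12]. Here the cost is fixed and only the path of one pair of targets is free. The main work is to reach the extremal rate under this restriction.

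We state the results first, and then develop the tools needed to prove them.

## II. Problem Formulation and Main Results

The *resource* $R_t$ and the *demand* $D_t$ are probability distributions on $\mathbb R^n$. The demand is measurable in $t$ and known in advance. We assume that $R_0$ and all $D_t$ are supported in the ball of radius $r$ about the origin. The following problem is that of [1].

**Problem 1.** Given $R_0$, $D$ and $\alpha>0$, find
$$
\mathcal J=\inf_V\int_0^T \mathcal W_2^2(R_t,D_t)+\alpha\|V_t\|_{L^2(R_t)}^2\,dt
\quad\text{s.t.}\quad \partial_tR_t=-\nabla\cdot(V_tR_t).
$$

Here $R$ is weakly continuous and the equation holds in the sense of distributions. By the superposition principle [13, Thm. 8.2.1], every finite-cost solution has a *lift*: a random absolutely continuous path $X$ with $X_t\sim R_t$ and $\dot X_t=V_t(X_t)$. Conversely, a random path of finite expected energy defines a solution through $V_t(z)=\mathbb E[\dot X_t\mid X_t=z]$, and then $\|V_t\|^2_{L^2(R_t)}\le\mathbb E|\dot X_t|^2$.

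### A. Main Results

We need two definitions.

**Definition 2 (Routes).** The *routes* of a lift are the paths in the support of its law, in the uniform topology. We write $\mathcal N_\delta(t)$ for the largest number of routes of which any two are at least $\delta$ apart at some time in $[0,t]$.

**Definition 3 (Two Targets).** A *two-target demand* is $D_t=\frac12(\delta_{a(t)}+\delta_{-a(t)})$ for a path $a$ in $\mathbb R^2$. It is a *pulse demand* if
$$
a(t)=\sum_i\beta(t-t_i)\,u_i,\qquad 1\le t_1<t_2<\cdots,
$$
where $\beta\ge0$ is continuous, even, supported in $[-h,h]$ and normalized by $\int\beta(t)e^t\,dt=1$. The intervals $[t_i-h,t_i+h]$ must be disjoint and contained in $[0,T]$.

**Theorem 4.**

*(a) Every lift of an optimal solution of Problem 1 satisfies*
$$
\mathcal N_\delta(t)\le\Big(1+\frac{4r}{\delta}\,e^{t/(2\sqrt\alpha)}\Big)^n,\qquad 0<t\le T.
$$

*(b) Let $R_0$ be uniform on $[-1,1]^2$ and let $0<\gamma<1$. There are a smooth periodic path $a$ and constants $\delta,c_0>0$ with the following property. If $T$ is a multiple of the period, the two-target problem has a unique optimal lift in law, and*
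$$
\mathcal N_\delta(t)\ge c_0\,e^{\gamma t/\sqrt\alpha},\qquad 0<t\le T/3.
$$
*In fact there are this many groups of agents, each of mass at least $c_0e^{-t/\sqrt\alpha}$, such that agents from different groups are at least $\delta$ apart at some time in $[0,t]$. At every positive time, the support of the optimal swarm has at least $c_0e^{\gamma T/(3\sqrt\alpha)}$ connected components.*

The supremum of the growth rates in the plane is therefore exactly $1/\sqrt\alpha$. Restricting the demand to two periodic targets does not lower it.

**Theorem 5.** *There is an integer $q$ for which the following holds. Let $\alpha=1$, let $R_0$ be uniform on $[-1,1]^2$, and let $\beta$ be triangular with $h=10^{-3}$. An instance consists of a rational $\varepsilon>0$ and vectors $u_1,\dots,u_K\in\mathbb Q^2$, all written in binary, with each $u_i$ zero or of length in $[\frac12,2]$. It defines the pulse demand with $t_i=i\ln q$ and $T=(K+1)\ln q$.*

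*Computing $\mathcal J$ to within $\varepsilon$ is #P-hard under polynomial-time Turing reductions. It can be done in time polynomial in the input length and $1/\varepsilon$.*

For comparison, the routes in [1] are segments traversed on a common schedule, so $\mathcal N_\delta$ is bounded independently of $t$ and $T$. On the line it grows at most linearly, as shown below.

A natural extension of [1], [2] would have the agent starting at $x$ track the image of $x$ under the optimal map from $R_0$ to $D_t$. For the demand of Theorem 4(b), these maps cut the square along a fixed finite set of lines. They therefore yield a bounded number of groups, while the optimal swarm has exponentially many. Likewise, in Theorem 5 each of these maps is a single cut through the origin, so the difficulty comes entirely from the motion of the demand.

Rescaling time by $\sqrt\alpha$ reduces Problem 1 to $\alpha=1$, which we assume from now on.

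## III. The Lagrangian Picture

In this section we describe how the past of an agent interacts with its future. This gives the upper bound, and reduces pulse demands to a finite problem.

### A. Past and Future of an Agent

Define
$$
g(t)=\frac{\cosh(T-t)}{\cosh T},\qquad G(t,t')=\sinh(\min(t,t'))\,g(\max(t,t')).
$$
Note that $e^{-t}\le g(t)\le2e^{-t}$. As shown in the Appendix, an agent that starts at $x$ and optimally tracks a signal $y$ follows the path
$$
X^{x,y}_t=g(t)x+\int_0^TG(t,t')y_{t'}\,dt'. \tag{1}
$$
Its cost is $\ell(x,y)=|x|^2\tanh T+\int|y|^2-2F(x,y)$, where
$$
F(x,y)=\int g(t)\langle x,y_t\rangle\,dt+\frac12\iint G(t,t')\langle y_t,y_{t'}\rangle\,dt\,dt'. \tag{2}
$$
We summarize the past and the future at time $t$ by
$$
A_t=x+\int_0^t\sinh(t')y_{t'}\,dt',\qquad B_t=\int_t^Tg(t')y_{t'}\,dt'.
$$
Then $X^{x,y}_t=g(t)A_t+\sinh(t)B_t$, and
$$
F(x,y)=\langle A_t,B_t\rangle+\big(\text{a function of }x,\,y|_{[0,t]}\big)+\big(\text{a function of }y|_{(t,T]}\big). \tag{3}
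$$
We write $\Delta$ for the difference of a quantity between two agents.

**Lemma 6.** *Suppose two paths of the form (1) satisfy $\langle\Delta A_t,\Delta B_t\rangle\ge0$ for all $t$. Then $|\Delta X_t|/g(t)$ is nondecreasing and $|\Delta X_t|/\sinh t$ is nonincreasing. In particular, if the paths meet at a positive time, they coincide.*

*Proof.* The identity $g(t)\cosh t-\dot g(t)\sinh t=1$ gives
$$
\frac{d}{dt}\frac{X_t}{g(t)}=\frac{B_t}{g(t)^2},\qquad \frac{d}{dt}\frac{X_t}{\sinh t}=-\frac{A_t}{\sinh^2t}.
$$
Since $\Delta X_t=g(t)\Delta A_t+\sinh(t)\Delta B_t$, both $\langle\Delta X_t,\Delta B_t\rangle$ and $\langle\Delta X_t,\Delta A_t\rangle$ are nonnegative. Differentiating the squared norms gives the claim. ∎

### B. General Demands

*Proof of Theorem 4(a).* Let $X$ be a lift of an optimal solution. Select optimal plans between $R_t$ and $D_t$ measurably in $t$ [10, Cor. 5.22]. Disintegrating them and using one independent uniform random variable, we obtain a measurable process $y$ such that $(X_t,y_t)$ is an optimal coupling for almost every $t$. Thus
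$$
\mathcal J=\mathbb E\int_0^T|X_t-y_t|^2+|\dot X_t|^2\,dt\ \ge\ \mathbb E\,\ell(X_0,y).
$$
Any process $\tilde y$ with marginals $D_t$ gives, through (1), a feasible solution of cost at most $\mathbb E\,\ell(X_0,\tilde y)$. Hence $X=X^{X_0,y}$ almost surely, and $y$ minimizes this expectation.

Fix $t$ and take two independent copies of $(X,y)$. On the event $\mathcal B=\{\langle\Delta A_t,\Delta B_t\rangle<0\}$, give the first agent the signal of the second after time $t$. This event is symmetric in the two copies, so the law of the future signal is unchanged. By (3) and the same symmetry, the expected cost changes by $\mathbb E[\mathbf 1_{\mathcal B}\langle\Delta A_t,\Delta B_t\rangle]$. Minimality forces $\mathcal B$ to have probability zero.

By continuity in $t$, Lemma 6 applies to almost every pair of paths. Its conclusion is preserved under uniform limits, so it holds for every pair of routes. Applying it on either side of $t/2$ gives
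$$
\max_{t'\le t}|\Delta X_{t'}|\le\max\Big(\frac1{g(t/2)},\frac{\sinh t}{\sinh(t/2)}\Big)|\Delta X_{t/2}|\le2e^{t/2}|\Delta X_{t/2}|.
$$
The routes counted by $\mathcal N_\delta(t)$ are therefore at least $\frac12\delta e^{-t/2}$ apart at time $t/2$. They lie in the ball of radius $r$, because (1) is a convex combination. Comparing volumes gives the bound. ∎

For $n=1$, Lemma 6 shows that the routes are ordered. They are also uniformly Lipschitz, because $|\dot g|\le1$ and $|\partial_tG(t,t')|\le2e^{-|t-t'|}$. For $t\ge1$, consecutive routes in a $\delta$-separated family thus enclose an area bounded below, and so $\mathcal N_\delta(t)=O(t)$.

### C. Two Targets

Let $R_0$ be uniform on a square $\Sigma$ centered at the origin, and consider a pulse demand with its zero pulses omitted. By the derivative bounds just stated, every path (1) with $x\in\Sigma$ and $|y_t|=|a(t)|$ has speed at most
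$$
\Lambda=\max_{x\in\Sigma}|x|+2\sup_t\sum_i|u_i|e^{-|t-t_i|}.
$$
We call the pulses *narrow* if $h\le1/10$ and $h\le|u_i|/(40\Lambda)$ for all $i$.

A *schedule* is a measurable function $s:[0,T]\to\{\pm1\}$, specifying which target an agent serves. It is *optimal for $x$* if it maximizes $F(x,sa)$. Such a schedule exists. Indeed, $\int\min_\pm|X\mp a|^2+|\dot X|^2$ has a minimizer with $X_0=x$ by the direct method, and we may choose the nearest target along it.

**Lemma 7.** *If the pulses are narrow, every optimal schedule for $x\in\Sigma$ equals a constant $s_i$ almost everywhere on $\{t:\beta(t-t_i)>0\}$, and*
$$
s_i\langle u_i,X^{x,sa}_{t_i}\rangle\ge|u_i|^2/20. \tag{4}
$$

*Proof.* Write $\beta_i=\beta(\cdot-t_i)$ and $z(t)=\langle u_i,X^{x,sa}_t\rangle$. Let $S$ be a subset of the $i$th pulse on which $s$ is constant, and put $\mu=\int_S\beta_i$. Reversing $s$ on $S$ cannot increase $F$, so
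$$
\int_S\beta_i\,sz\ \ge\ |u_i|^2\iint_{S\times S}G\,\beta_i\beta_i\ \ge\ |u_i|^2\mu^2/4. \tag{5}
$$
Here we used that $G\ge\frac12e^{-0.2}(1-e^{-1.8})>\frac14$ within a pulse.

Since $\int\beta\ge e^{-h}>0.8$, some sign $s_i$ is taken on a set with $\mu>0.4$. By (5), $s_iz\ge|u_i|^2/10$ at some point of the pulse. The oscillation of $z$ over the pulse is at most $2h\Lambda|u_i|\le|u_i|^2/20$. Hence $s_iz\ge|u_i|^2/20$ throughout. Applying (5) to the set where $s=-s_i$ shows that this set has $\mu=0$. ∎

Integration against $\beta_i$ evaluates $e^t$ and $e^{-t}$ exactly at $t_i$. For schedules that are constant on pulses, we therefore have $F(x,sa)=F_0+H(x,s)$, where $F_0=\frac12\sum_i|u_i|^2\iint G\beta_i\beta_i$ and
$$
H(x,s)=\sum_ig(t_i)\,s_i\Big\langle u_i,\ x+\sum_{l<i}\sinh(t_l)\,s_lu_l\Big\rangle. \tag{6}
$$
This function does not depend on $\beta$, so we may choose the pulse width last.

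**Proposition 8.** *Suppose the pulses are narrow. Then $\Sigma$ is tiled by finitely many convex polygons, on whose interiors the maximizer $s$ of $H(x,\cdot)$ is unique and constant, with different maximizers on different polygons. The unique optimal lift sends almost every $x$ along $X^{x,sa}$. The images of the closed polygons are disjoint at every positive time, and*
$$
\mathcal J=\mathbb E|X_0|^2\tanh T+\int|a|^2-2F_0-2\,\mathbb E\max_sH(X_0,s). \tag{7}
$$

*Proof.* Take two agents with optimal schedules. Exchanging their schedules after time $t$ cannot increase the sum of their values of $F$. By (3), they satisfy the hypothesis of Lemma 6. If their sign vectors differ, their paths differ by (4), and so never meet at a positive time.

Each $H(\cdot,s)$ is affine with gradient $B_0$, so the set on which $s$ is optimal is a convex polygon. Another maximizer at an interior point of this polygon must have the same $B_0$. The two paths then agree before the first pulse, so the sign vectors are equal. The polygons with nonempty interior thus have the stated properties.

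For any lift, $\mathcal W_2^2(R_t,D_t)\ge\mathbb E\min_\pm|X_t\mp a(t)|^2$. Its cost is therefore at least (7), and equality requires almost every agent to follow its individually optimal path. The optimal sign vector is an odd function of $x$ almost everywhere. These paths consequently assign half the mass to each target, and attain (7). ∎

## IV. Continuous Resource / Periodic Demand

We now prove Theorem 4(b). By (3), an earlier group of pulses interacts with a later one only through an inner product $\langle A,B\rangle$. Three pulses whose directions turn from $e_1$ to $e_2$ can have $B$ parallel to $e_1$ and $A$ parallel to $e_2$. Successive turns then do not interact, apart from boundary effects, and an agent has a free choice at each one.

To obtain many choices per turn, we replace each pulse by a burst of $m$ pulses. An agent would prefer to use one sign throughout a burst. We cancel this preference exactly by adding a large motion, called the *carrier*.

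### A. The Demand

Fix a sufficiently large integer $q$ and put $L=\ln q$. Constants in $O(\cdot)$ are absolute. Choose an integer $p\ge9$ with $1-8/p\ge\gamma$, and set
$$
P=pL,\qquad m=q^{p-8}.
$$
The period will be $P$. Let $v_2=e_1+e_2$, and define $v_1,v_3$ by
$$
v_1+q^{-1}v_2+q^{-2}v_3=e_1,\qquad q^{-2}v_1+q^{-1}v_2+v_3=e_2. \tag{8}
$$
Then $v_1=e_1+O(1/q)$ and $v_3=e_2+O(1/q)$. For $b,b'\in\{1,2,3\}$ put
$$
\Gamma_{bb'}=\tfrac12q^{-|b-b'|}\langle v_b,v_{b'}\rangle,\qquad\kappa_b=\sum_{b'}\Gamma_{bb'},
$$
so that $2(\kappa_1,\kappa_2,\kappa_3)=(1,2,1)+O(1/q)$.

*The carrier.* Choose a $p$-periodic sequence $(\xi_i)_{i\in\mathbb Z}$ in $\mathbb R^2$ with
$$
\langle v_b,\xi_{b-1}\rangle=2\kappa_b,\qquad\langle v_b,\xi_b\rangle=-2\kappa_b\qquad(b=1,2,3). \tag{9}
$$
We can take $\xi_0,\xi_1,\xi_2,\xi_3$ within $O(1/q)$ of
$$
(1,3),\quad(-1,3),\quad(-3,1),\quad(-3,-1),
$$
and we set $\xi_4=\dots=\xi_{p-1}=(-2,2)$. Then $\langle\xi_i,\xi_{i+1}\rangle\ge3$ for all $i$.

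Let $Z$ be the continuous $P$-periodic path that equals $\xi_i$ at the time $\bar t_i=(i-\frac72)L$ and solves $\ddot Z=Z$ between these times. Then $Z-\ddot Z=\sum_iU_i\delta_{\bar t_i}$, where
$$
U_i=\frac{2\cosh(L)\,\xi_i-\xi_{i-1}-\xi_{i+1}}{\sinh L}=2\xi_i+O(1/q).
$$
Let $\nu>0$ be small and put $M=\sinh(L/2)/(2\nu)$. The *carrier pulses* have vectors $MU_i$ and times $\bar t_i$, for $i\ge4$.

*The bursts.* In period $j\ge1$, place a pulse with vector $v_b$ at each time $jP+\tau_{bl}$, where
$$
\tau_{bl}=(b-4)L+\nu z_l,\qquad b=1,2,3,\quad l=1,\dots,m.
$$
The numbers $z_l$ will be chosen close to $2l-m-1$. Each burst is centered midway between two carrier pulses, and (9) gives
$$
\langle v_b,MZ(jP+\tau_{bl})\rangle=-\kappa_b\sinh(\nu z_l)/\nu. \tag{10}
$$

### B. One Period

A *pattern* is a choice of signs $s=(s_{bl})$ for the bursts of one period. Define
$$
A(s)=\sum_{b,l}e^{\tau_{bl}}s_{bl}v_b,\qquad B(s)=\sum_{b,l}e^{-\tau_{bl}}s_{bl}v_b,
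$$
$$
I(s)=\frac14\sum_{b,l,b',l'}e^{-|\tau_{bl}-\tau_{b'l'}|}s_{bl}s_{b'l'}\langle v_b,v_{b'}\rangle-\sum_{b,l}\kappa_bs_{bl}\frac{\sinh(\nu z_l)}{\nu}.
$$
For $0\le k\le m$, the *codeword* $\pi^k$ is the pattern with $s_{bl}=+1$ exactly when $l\le k$.

**Lemma 9.** *For all sufficiently small $\nu>0$ there is a choice of the $z_l$, tending to $2l-m-1$ as $\nu\to0$, with the following properties.*

1. *$I$ has the same value on all codewords.*
2. *$A(\pi^k)$ is parallel to $e_2$, and $B(\pi^k)=\eta_ke_1$ with $\eta_k-\eta_{k-1}\ge q^3$. Every pattern satisfies $|A(s)|,|B(s)|\le2mq^3$.*
3. *If $s$ is not a codeword, there are a codeword $\hat s$ and a number $d\ge1$ such that*
$$
I(\hat s)-I(s)\ge\frac d{10q},\qquad|A(\hat s)-A(s)|,\ |B(\hat s)-B(s)|\le2q^3d.
$$

*Proof.* Put $z^0_l=2l-m-1$. For small $\nu>0$ and $z$ near $z^0$, the order of the times $\tau_{bl}$ is fixed. Removing the absolute values accordingly, $I(s)$ extends to a smooth function of $(\nu,z)$ near $(0,z^0)$. With $\theta_b=\sum_ls_{bl}$, its value at $\nu=0$ is
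$$
I(s)=\frac12\sum_{b,b'}\Gamma_{bb'}\theta_b\theta_{b'}-\sum_b\kappa_b\sum_ls_{bl}z_l.
$$
In particular, at $\nu=0$,
$$
I(\pi^k)-I(\pi^{k-1})=2(\kappa_1+\kappa_2+\kappa_3)(z_k^0-z_k),\qquad k=1,\dots,m.
$$
The implicit function theorem gives $z=z(\nu)$ satisfying Property 1. Property 2 follows from (8), which yields
$$
A(\pi^k)=q^{-1}e_2\sum_l\pi^k_{1l}e^{\nu z_l},\qquad B(\pi^k)=q^3e_1\sum_l\pi^k_{1l}e^{-\nu z_l},
$$
and from the triangle inequality.

For Property 3, let $\hat s$ be the codeword with the same $\theta_2$ as $s$, and let $d=1+|\theta_1-\theta_2|+|\theta_3-\theta_2|$. Put
$$
\rho_b=\sum_ls_{bl}z^0_l-\tfrac12(\theta_b^2-m^2).
$$
This is zero if all plus signs in burst $b$ come first. Otherwise it is at least $4$, since exchanging a minus sign with a later plus sign lowers it by at least $4$. At $(0,z^0)$ we obtain
$$
I(\hat s)-I(s)=\frac12\sum_{b<b'}\Gamma_{bb'}(\theta_b-\theta_{b'})^2+\sum_b\kappa_b\rho_b.
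$$
Here $\Gamma_{12},\Gamma_{23}=\frac1{2q}+O(q^{-2})$ and $\Gamma_{13}=O(q^{-2})$. The first term is thus at least
$$
\frac1{5q}\big[(\theta_1-\theta_2)^2+(\theta_3-\theta_2)^2\big].
$$
If $d>1$, the bracket is at least $d$, because the differences are even integers. If $d=1$, some $\rho_b$ is at least $4$. In both cases $I(\hat s)-I(s)\ge d/(5q)$.

The bounds on the changes of $A$ and $B$ also hold strictly at $\nu=0$. There are finitely many patterns, so Property 3 holds for small $\nu$ by continuity. ∎

### C. Many Periods

Let $T=JP$. We consider agents that start at $x=MZ(0)+\zeta$ with $|\zeta|\le2$.

**Lemma 10.** *If $\nu$ is sufficiently small, independently of $J$ and $\zeta$, every maximizer of $H(x,\cdot)$ gives all carrier pulses the sign $+1$.*

*Proof.* Suppose the first negative carrier sign occurs at $\bar t_i$. Reversing all signs from that pulse onward changes $H$ by $-2\langle A_t,B_t\rangle$, where $t$ is a time just before the pulse. Write $o(1)$ for terms that tend to zero with $\nu$, uniformly in $J$, $i$ and $\zeta$. The weights in $A_t$ and $B_t$ decay geometrically away from $t$, and the burst vectors stay bounded as $M\to\infty$. Therefore
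$$
B_t=-Mg(\bar t_i)\big(2\xi_i+O(1/q)+o(1)\big).
$$
We have $Z(0)=(\xi_3+\xi_4)/(2\cosh(L/2))$. For $i\ge5$ this gives
$$
A_t=M\sinh(\bar t_{i-1})\big(2\xi_{i-1}+O(1/q)+o(1)\big).
$$
For $i=4$, the vector $A_t=x$ is a positive multiple of $\xi_3+\xi_4+o(1)$. In either case $\langle A_t,B_t\rangle<0$, so the reversal increases $H$, a contradiction. ∎

*Proof of Theorem 4(b).* Fix $\nu$ as in Lemmas 9 and 10. Take a centered square $\Sigma$ containing the disc of radius $2$ about $MZ(0)$. Then take a smooth $\beta$ whose width makes the pulses disjoint and narrow for every $J$. The resulting path $a$ is smooth and $P$-periodic. Below, $C$ denotes constants that may depend on these choices, but not on $J$, $\zeta$ or the indices $j,N$.

*Step 1: the objective.* With all carrier signs positive,
$$
g(t)x+M\sum_{0<\bar t_i<T}G(t,\bar t_i)U_i=MZ(t)+g(t)\zeta-M\dot Z(0)\frac{\sinh t}{\cosh T}.
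$$
Indeed, both sides solve the same differential equation, equal $x$ at $0$, and have zero derivative at $T$. With $\chi=1-\tanh T\le2e^{-2T}$, we also have
$$
g(t)=e^{-t}+\chi\sinh t,\qquad G(t,t')=\tfrac12e^{-|t-t'|}-\tfrac12e^{-t-t'}+\chi\sinh t\sinh t'.
$$
Let $s^j$ be the pattern in period $j$. Substituting these identities and (10) into (6) gives, up to a term independent of the patterns,
$$
H=\sum_jI(s^j)+\frac12\sum_{j'<j}e^{-(j-j')P}\langle A(s^{j'}),B(s^j)\rangle-\frac14|Q-2\zeta|^2+\mathcal E. \tag{11}
$$
Here $Q=\sum_je^{-jP}B(s^j)$ and
$$
\mathcal E=\Big\langle\chi\zeta-\frac{M\dot Z(0)}{\cosh T},\,S\Big\rangle+\frac\chi2|S|^2,\qquad S=\sum_{j,b,l}\sinh(jP+\tau_{bl})s^j_{bl}v_b.
$$
We have $|S|\le Ce^T$, and changing patterns in periods $1,\dots,j$ changes $S$ by at most $Ce^{jP}$. Such a change therefore affects $\mathcal E$ by at most $Ce^{jP-T}$. We will also use
$$
2mq^3\sum_{j\ge1}e^{-jP}\le3q^{-5}. \tag{12}
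$$

*Step 2: all but the last few patterns are codewords.* Suppose $s^j$ is not a codeword, and replace it as in Lemma 9. The first sum in (11) gains at least $d/(10q)$. By (12), the second changes by at most $6q^{-2}d$. Since $|Q-2\zeta|\le5$, the third term changes by at most $5q^{3-p}d\le q^{-2}d$. The net gain is at least
$$
\frac1{20q}-Ce^{jP-T}.
$$
Hence there is a constant $J_0$ such that every maximizer uses codewords in all periods $j\le J-J_0$.

*Step 3: every initial sequence of codewords occurs.* For a word $\mathbf k\in\{0,\dots,m\}^N$ put $Y(\mathbf k)=\sum_{j\le N}e^{-jP}\eta_{k_j}$. Looking at the first differing letter and using (12), distinct words satisfy
$$
|Y(\mathbf k)-Y(\mathbf k')|\ge(q^3-2)e^{-NP}\ge10e^{-NP}.
$$
Periods after the $N$th contribute at most $e^{-NP}$ to $Q$. Consider an agent in the rectangle
$$
|2\zeta_1-Y(\mathbf k)|\le e^{-NP},\qquad|\zeta_2|\le1. \tag{13}
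$$
Suppose $N\le J-J_0$ and a maximizer begins with a word $\mathbf k'\ne\mathbf k$. Replace this word by $\mathbf k$. The terms of (11) behave as follows.

- The first sum is unchanged.
- Inner products between codeword periods vanish both before and after the replacement.
- Inner products with the last $J_0$ periods, together with $\mathcal E$, change by at most $Ce^{NP-T}$.
- The coordinate $Q_2$ is unchanged, while $|Q_1-2\zeta_1|$ falls from at least $8e^{-NP}$ to at most $2e^{-NP}$.

The gain is at least $15e^{-2NP}-Ce^{NP-T}$. It is positive when $T\ge3NP+T_0$, for a suitable constant $T_0\ge J_0P$. Under this condition, every agent in (13) begins with the word $\mathbf k$.

*Step 4: counting.* Given $t\le T/3$, take $N=\lfloor(t-T_0/3)/P\rfloor$. The case $N\le0$ is covered by decreasing $c_0$. Otherwise, (13) gives $(m+1)^N\ge e^{\gamma NP}$ groups, each of area $2e^{-NP}$.

Agents from different groups use opposite signs on some burst pulse before time $t$. By (4), they are then at least $|v_b|/10\ge1/20$ apart. This proves the bounds on routes and masses. Different groups also meet different polygons of Proposition 8, so taking $t=T/3$ gives the bound on components. Finally, a dilation takes $\Sigma$ to $[-1,1]^2$ and preserves optimality. ∎

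## V. Computing the Optimal Cost

We now prove Theorem 5, using turns without bursts or carrier. A first sequence of turns reads the binary digits of an agent's initial position. A second evaluates a signed sum of given integers, with those digits as signs. Averaging over the swarm then counts the sums that vanish.

For the instances of Theorem 5 we have $\Lambda\le10$, so the pulses are narrow and (7) applies. The weights in (6) are rational, with
$$
\sinh t_i=\tfrac12q^i(1+O(q^{-2})),\qquad g(t_i)=q^{-i}(1+O(q^{-2})).
$$
The first three terms of (7) are rational combinations of finitely many fixed elementary constants. They can be evaluated in time polynomial in the input length and the number of bits required. It remains to study $\mathbb E\max_sH(X_0,s)$.

### A. Two Lemmas

Let $\{e,e'\}=\{e_1,e_2\}$ and $i\ge2$. Let $B=q^{-i}e$, and let $A$ be a rational vector with $|2q^{-i-2}A-e'|\le1/q$. The *turn at slot $i$ with data $(A,B)$* consists of the three pulses determined by
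$$
u_{i+1}=e+e',\qquad\sum_{l=i}^{i+2}g(t_l)u_l=B,\qquad\sum_{l=i}^{i+2}\sinh(t_l)u_l=A.
$$
Divide the last two equations by $g(t_i)$ and $\sinh t_{i+2}$ respectively. The resulting linear system for $u_i,u_{i+2}$ is within $O(q^{-2})$ of the identity. Its solution is rational, with $u_i=e+O(1/q)$ and $u_{i+2}=e'+O(1/q)$.

**Lemma 11.** *Suppose the demand consists of turns with data $(A_j,B_j)$, with at least one zero pulse between consecutive turns. Then every maximizer of (6) has a single sign $\sigma_j$ on each turn. For such sign vectors,*
$$
H=H_0+\sum_j\sigma_j\Big\langle B_j,\ x+\sum_{l<j}\sigma_lA_l\Big\rangle,
$$
*where $H_0$ is a rational constant computable in polynomial time.*

*Proof.* In (6), the product of an outer sign of a turn with its middle sign has coefficient $\frac1{2q}+O(q^{-2})$. All other terms containing that outer sign have total size $O(q^{-2})$. If the two signs disagree, reversing the outer one therefore increases $H$. The formula follows by collecting the terms internal to the turns into $H_0$. ∎

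**Lemma 12.** *Let $\omega_1,\dots,\omega_k>0$ satisfy $\sum_{l>j}\omega_l\le\omega_j/2$, let $z,\mu_1,\dots,\mu_k$ be real, and put*
$$
f(\sigma)=\sum_j\omega_j\sigma_j\Big(z-\sum_{l<j}\mu_l\sigma_l\Big).
$$
*Define $z_1=z$, $\bar\sigma_j=\operatorname{sign}z_j$ and $z_{j+1}=z_j-\mu_j\bar\sigma_j$, with $\operatorname{sign}0=1$. Then $\max f=f(\bar\sigma)=\sum_j\omega_j|z_j|$. If $\sigma$ first differs from $\bar\sigma$ at index $j$, then $f(\sigma)\le f(\bar\sigma)-\omega_j|z_j|$.*

*Proof.* Reversing $\sigma_j,\dots,\sigma_k$ changes $f$ by $-2z_j\sum_{l\ge j}\omega_l\sigma_l\ge\omega_j|z_j|$. The new vector agrees with $\bar\sigma$ through index $j$. Repeating this step leads to $\bar\sigma$ without decreasing $f$. ∎

### B. The Reduction

*Proof of Theorem 5.* Given positive integers $c=(c_1,\dots,c_k)$ in binary, it is #P-hard to count the vectors $\sigma\in\{\pm1\}^k$ with $c\cdot\sigma=0$. This is the counting version of Partition; see [14].

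Let $i_0$ be the least integer with $q^{i_0}\ge1+\sum_jc_j$. Put $i_j=i_0+4j$ and $\lambda_j=\frac12q^{i_j+2}$ for $1\le j\le k$. Put also $\lambda_0=0$ and $N=3i_k+5k+5$. We use two stages of turns.

- For $j=1,\dots,k$, place a turn at slot $i_j$ with
$$
B_j=\omega_je_1,\qquad A_j=(\lambda_j+c_j)e_2-2^{-j}e_1,\qquad\omega_j=q^{-i_j}.
$$
- For $j=1,\dots,k+1$, place a turn at slot $N+4j$ with
$$
B'_j=\omega'_je_2,\qquad A'_j=\tfrac12q^{N+4j+2}e_1-\lambda_{k+1-j}e_2,\qquad\omega'_j=q^{-N-4j}.
$$

These data are admissible, and the instance can be built in polynomial time. Write $\sigma,\sigma'$ for the signs of the two stages. By Lemma 11,
$$
\begin{aligned}
H-H_0={}&\sum_{j\le k}\omega_j\sigma_j\Big(x_1-\sum_{l<j}2^{-l}\sigma_l\Big)\\
&+\sum_{j\le k+1}\omega_j'\sigma_j'\Big(x_2+\sum_{l\le k}(\lambda_l+c_l)\sigma_l-\sum_{l<j}\lambda_{k+1-l}\sigma'_l\Big).
\end{aligned}
$$

Apply Lemma 12 to the first line. Its maximizer $\bar\sigma(x_1)$ is the sequence of binary digits of $(x_1+1)/2$, written as signs, and is uniformly distributed. Its maximum has expectation $\sum_j\omega_j2^{-j}$. Every other $\sigma$ loses at least $\omega_k\operatorname{dist}(x_1,2^{1-k}\mathbb Z)$.

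Next fix $\sigma$ and apply Lemma 12 to the second line. Each $\lambda_j$ with $j\ge1$ exceeds $1+\sum_lc_l+\sum_{l<j}\lambda_l$. By induction, the optimal signs are $\sigma'_j=\sigma_{k+1-j}$ for $j\le k$, and the residuals are
$$
z_j'=x_2+c\cdot\sigma+\sum_{1\le l\le k+1-j}\lambda_l\sigma_l.
$$
The maximum of the second line is therefore
$$
\Psi(\sigma,x_2)=\sum_{j\le k}\omega_j'\sigma_{k+1-j}z_j'+\omega'_{k+1}|x_2+c\cdot\sigma|.
$$
Since $|z_j'|\le2\lambda_k$, we have $0\le\Psi\le\psi:=q^{i_k-N}$.

It follows that using $\bar\sigma(x_1)$ in the full maximization loses at most $\psi$. It loses nothing unless $\operatorname{dist}(x_1,2^{1-k}\mathbb Z)<\psi/\omega_k$, an event of probability at most $2^k\psi/\omega_k$. Taking expectations gives
$$
\mathbb E\max_sH=H_0+\sum_{j\le k}\omega_j2^{-j}+\sum_{j\le k}\omega_j'(\lambda_{k+1-j}+c_{k+1-j})+\omega'_{k+1}\big(\Phi(c)+\mathrm{err}\big),
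$$
where $\Phi(c)=\mathbb E|x_2+c\cdot\bar\sigma|$ and
$$
0\le\mathrm{err}\le\frac{2^k\psi^2}{\omega_k\omega'_{k+1}}=2^kq^{-k-1}\le\frac{2^{-k}}{100}.
$$
Thus polynomially many bits of $\mathcal J$ determine $\Phi(c)$ to within $2^{-k}/50$.

For an integer $w$, the mean of $|x_2+w|$ is $|w|$ if $w\ne0$ and $\frac12$ if $w=0$. Since $x_2$ is independent of $\bar\sigma$,
$$
\#\{\sigma:c\cdot\sigma=0\}=2^{k+1}\big(2\Phi(c)-\Phi(2c)\big).
$$
Two cost evaluations determine this integer with error less than $\frac12$. This proves hardness.

For the algorithm, regard $x$ as occupying slot $0$, and delete from (6) all terms joining slots more than $d$ apart. This changes $H$ by $O(Kq^{-d})$. Dynamic programming over windows of $d$ signs expresses the new maximum as the upper envelope of at most $2^d$ rational affine functions of $x$. This envelope can be integrated exactly over the square in time polynomial in $2^d$ and the input length. Taking $d=\log_q(2+K/\varepsilon)+O(1)$ completes the proof. ∎

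## VI. Discussion/Conclusion

We have shown that the simple structure of optimal tracking does not extend to moving demands in the plane. Two periodic targets can make the number of optimal routes grow at any exponential rate below $1/\sqrt\alpha$, and no boundedly supported demand can exceed that rate.

The example extends to higher dimensions by taking products. Let $R_0$ be uniform on $[-1,1]^n$, and let the demand be the product of $\lfloor n/2\rfloor$ planar examples, with a static target in any remaining coordinate. The cost of a solution is at least the sum of the optimal costs of the factors, and the product of their optimal lifts attains this sum. Route counts multiply. The supremum of the rates thus lies between $\lfloor n/2\rfloor/\sqrt\alpha$ and $n/(2\sqrt\alpha)$. This settles all even dimensions, and leaves odd dimensions $n\ge3$ open.

The results have three limitations. First, Theorem 4(b) uses point targets and exact ties between codewords. We have not shown that its rate persists under perturbation, or for demands of bounded density. Second, the total mass guaranteed for its groups is only of order $e^{-(1-\gamma)t/\sqrt\alpha}$, so it does not describe a typical agent. Third, the hardness in Theorem 5 concerns exponentially small errors. The algorithm in the same theorem shows that inverse-polynomial accuracy remains tractable for those instances.

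## Appendix: The LQ Tracking Problem

**Proposition 13.** *Let $x\in\mathbb R^n$ and $y\in L^2([0,T];\mathbb R^n)$. Among paths with $X_0=x$, the functional $\int_0^T|X-y|^2+|\dot X|^2$ has the unique minimizer (1) and minimum value $\ell(x,y)$. The weights in (1) are nonnegative and have total mass one.*

*Proof.* Write $X=gx+W$ with $W_0=0$. We have $\ddot g=g$, $g(0)=1$, $\dot g(0)=-\tanh T$ and $\dot g(T)=0$. Integration by parts turns the functional into
$$
|x|^2\tanh T+\int|y|^2-2\int g\langle x,y\rangle+\int\big(|W|^2+|\dot W|^2-2\langle W,y\rangle\big).
$$
The last integral is strictly convex in $W$. Its minimizer solves $W-\ddot W=y$ with $W_0=0$ and $\dot W_T=0$, and $G$ is the Green's function of this problem. Its minimum is $-\iint G\langle y_t,y_{t'}\rangle$, which gives (1) and (2). Taking $y\equiv x$ gives $X\equiv x$, so the weights sum to one. ∎
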